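# Exact identifiability conditions and sharp bounds for zero inflation in logistic mixed models with discrete covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subject who answers "no" to every question may be a structural zero or may have a low random intercept. We determine how far the two can be separated in the logistic random-intercept model, when subjects fall into covariate groups with unknown effects and a common intercept distribution. We assume that the question prevalences of different groups do not overlap, or that there are two groups whose prevalences alternate. With $J_l$ questions in group $l$, put $n=\sum_l(J_l-1)$. Structural zeros plus $K$ latent classes are globally identified if and only if $n\ge2K-1$. For a mixture of $K$ normal distributions with a common variance the condition is $n\ge2K$. For a linear covariate and $J\ge2$ exchangeable questions, the exact number of covariate values that guarantees identification of the latent classes depends on the parity of $J$. When the intercept distribution is unrestricted and $n\ge1$, either everything is identified or, under a checkable boundedness condition, exactly two latent class models with $n$ shape parameters reproduce the response probabilities. They give sharp bounds on the proportion of structural zeros and on each contrast between adjacent groups. For a binary covariate with effect $\gamma$, $J$ exchangeable questions and a positive continuous intercept density, the bounds on $\gamma$ have width $\{\tanh^2(\gamma/8)+o(1)\}^J$.

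## 1. Introduction

Questionnaires on sensitive behaviors are often completed by people to whom the questions do not apply. Their all-zero records look the same as those of susceptible people with a low propensity to respond positively. Fulton, Liu, Haynie and Albert (2015) met this problem in a study of adolescent dating violence. They proposed a mixed model with subject-level zero inflation, which amounts to giving the random intercept a point mass at $-\infty$.

Their analysis leaves two questions open. The first is how much heterogeneity a given design can separate from zero inflation. Their identifiability argument uses normal random effects and a continuous covariate. For categorical covariates they appeal to a condition for a single binary response, noting that several responses carry more information. The second question is what survives without a parametric assumption on the random effects, which they regard as indispensable for identification.

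Earlier work treats repeated responses and covariate variation largely as separate sources of information. A mixture of $K$ binomials is identified exactly when there are at least $2K-1$ trials [Teicher (1963)]. For binary responses and $m$ values of a linear covariate, Follmann and Lambert (1991) identify $K$ random intercepts when $m\ge K^2+2K-1$. Grün and Leisch (2008) give sufficient conditions for multinomial logit mixtures. Diop, Diop and Dupuy (2011) and Tomo, Eguchi and Yoneoka (2026) identify zero-inflated logistic regression, without random effects, from continuous covariates.

For an unrestricted mixing distribution, the classical tool is the theory of principal representations in moment problems [Karlin and Studden (1966)]. It describes the Rasch model for one group [Lindsay, Clogg and Grego (1991)]. In the related population size problem the number of unseen individuals is not identified [Link (2003)] but can be bounded from below [Mao (2008)]. Davezies, D'Haultfœuille and Laage (2021) apply moment theory to panel logit models after identifying the slope by conditional likelihood. The effect of a subject-level covariate drops out of that likelihood [see Honoré and Kesina (2017)]. The functions whose moments are observed are then themselves unknown, and the problem is no longer linear. Identified sets of this kind can be explored numerically, one parameter value at a time [Honoré and Tamer (2006)].

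We answer both questions for the logit link and the ordered designs defined below. With free group effects, counting parameters decides global identifiability. Moreover, the theory of principal representations survives the unknown effects, and the same two latent class fits bound the zero inflation and every adjacent contrast.

The proofs rest on one fact: logistic smoothing cannot add turning points to the horizontal distance between two distribution functions. The case of no turning points is the preservation of dispersive order [Lewis and Thompson (1981); Klaassen (1985)]. We obtain the general case by factoring the kernel into exponentials, as in the classical theory of variation diminishing [Schoenberg (1951); Karlin (1968)].

Section 2 develops this method and Section 3 gives the identifiability conditions. Section 4 derives the bounds. Section 5 contains two examples, and Section 6 discusses limitations.

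## 2. Method

### 2.1. Model and notation

Covariates divide the subjects into groups $l=1,\dots,m$, and a subject in group $l$ answers $J_l\ge1$ questions. Given a random intercept $b$, the answers are independent with

$$\Pr\nolimits_l(Y_j=1\mid b)=\Lambda(\eta_{lj}+b),\qquad \Lambda(x)=\frac{e^x}{1+e^x}.$$

The distribution $G$ of $b$ is the same in all groups. It is defined on $[-\infty,\infty]$, with $G(\mathbb R)>0$. Put

$$p=1-G\{-\infty\},\qquad q=G\{+\infty\},\qquad n=\sum_{l=1}^m(J_l-1).$$

Thus $1-p$ is the proportion of structural zeros. The zero-inflated model has $q=0$, but we allow $q>0$ because it arises as an extreme case.

The real numbers $\eta_{lj}$, called *nodes*, are unknown. Label them so that $\eta_{l1}\le\dots\le\eta_{lJ_l}$, and put $\gamma_l=\eta_{l+1,1}-\eta_{l1}$. When the question effects are common to all groups, $\gamma_l$ is the subject-specific log odds ratio between adjacent groups.

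A pair $(\eta,G)$ is a *representation* of the response probabilities that it generates. Adding a constant to all nodes and subtracting it from $b$ gives an equivalent representation, and we do not distinguish equivalent ones. A family of distributions is *identified* if no response probabilities have two representations with $G$ in the family.

The design is *ordered* if one of the following holds.

- **Separated:** $\eta_{lJ_l}<\eta_{l+1,1}$ for all $l<m$.
- **Alternating:** $m=2$, $J_2\ge J_1=J\ge2$ and $\eta_{11}<\eta_{21}<\eta_{12}<\dots<\eta_{1J}<\eta_{2J}=\dots=\eta_{2J_2}$.

The prevalences $\Pr_l(Y_j=1)$ are ordered as the nodes are, so both conditions are observable. A single group is always separated. Without question effects, separation only says that the groups have different prevalences. Appending a copy of the last question of group $m$ keeps a design ordered and raises $n$ by one. We call this *enlarging* the design.

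For $K\ge1$ and $A\subset\{-\infty,+\infty\}$, let $\mathcal D(K,A)$ consist of the distributions carried by $A$ and at most $K$ real points. Its *dimension*, ignoring location, is $2K-2+|A|$. A finitely supported $G$ with exactly $K$ real atoms and $e$ infinite atoms has *index* $2K-2+e$.

Zeros of functions are always counted with multiplicity.

### 2.2. The shift function

For real $t$ and $x$ define

$$H(t)=\Pr(-b\le t),\qquad M(x)=E\Lambda(x+b)=EH(x-\varepsilon),$$

where $\varepsilon$ is standard logistic. Both functions increase from $q$ to $p$. The function $M$ is real analytic with $M'>0$, and it determines $G$ by deconvolution.

For a second distribution $\tilde G$, the *shift function* [Doksum (1974)] is

$$h(x)=\tilde M^{-1}\{M(x)\}-x,$$

defined on the open interval where $\tilde q<M(x)<\tilde p$. We consider only pairs for which this interval is nonempty. The function $h$ is real analytic, and it is constant exactly when $\tilde G$ is a translate of $G$.

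Call a function *level*, with values $c_1,\dots,c_m$, if its difference from $c_l$ vanishes at the nodes of group $l$, repeated nodes giving multiple zeros.

**Lemma 1.** *The pairs $(\eta,G)$ and $(\tilde\eta,\tilde G)$ give the same response probabilities if and only if $\tilde\eta_{lj}=\eta_{lj}+c_l$ for some constants $c_l$, and $h$ is level with these values.*

*Proof.* Fix a group and drop $l$. If $J\ge2$, the probability that only answer $j$ is positive equals $e^{\eta_j}$ times a positive factor not depending on $j$. Hence the differences $\eta_j-\eta_1$ are determined.

With $v=e^b$, the conditional probabilities of the response patterns span the functions

$$P(v)\Big/\prod_j(1+e^{\eta_j}v),\qquad \deg P\le J.$$

By partial fractions, this space has a basis consisting of $1$ and the derivatives $\Lambda^{(k)}(\eta+b)$, where $\eta$ runs over the distinct nodes and $k$ is less than the multiplicity of $\eta$. The change of basis depends only on the differences of the nodes. Given those differences, the response probabilities are therefore equivalent to the $J$ numbers $M^{(k)}(\eta)$. Finally, $M(x)-\tilde M(x+c)$ equals $h(x)-c$ times a positive analytic function. ∎

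Write $\Psi(\eta,G)\in\mathbb R^{m+n}$ for the list of these numbers $M^{(k)}(\eta)$ over all groups. The *final sign* of a function with finitely many zeros is its sign to the right of all of them.

**Lemma 2.** *Let the design be ordered, and let $u$ be a nonconstant level function that is analytic on an open interval containing the nodes. Then $u'$ has at least $n$ zeros. If it has exactly $n$, then $c_{l+1}\ne c_l$, and the sign of $c_{l+1}-c_l$ is the final sign of $u'$ multiplied by a sign depending only on $l$ and the design.*

*Proof.* In a separated design, Rolle's theorem gives $J_l-1$ zeros in each of the disjoint intervals $[\eta_{l1},\eta_{lJ_l}]$. If there are no others, $u'$ has constant sign on the gap between groups $l$ and $l+1$. That sign is the final sign times $(-1)^{\sum_{i>l}(J_i-1)}$, and $c_{l+1}-c_l$ is the integral of $u'$ over the gap.

In an alternating design, $c_1=c_2$ gives $n+1$ zeros by Rolle's theorem. Otherwise $u'$ takes alternating signs at $2J-1$ points between consecutive distinct nodes, the last sign being that of $c_2-c_1$. This gives $2J-2$ zeros, and there are $J_2-J$ more at the last node. If these are all the zeros, the multiplier is $(-1)^{J_2-J}$. ∎

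### 2.3. Smoothing does not add turning points

Let $D(x,c)$ be nonincreasing in $c$. A *zigzag with $L$ legs* consists of points $x_0<\dots<x_L$ and numbers $c_1,\dots,c_L$ such that

$$D(x_{i-1},c_i)\,D(x_i,c_i)<0\qquad(1\le i\le L)$$

and the signs of $D(x_i,c_i)$ alternate. Leg $i$ is *rising* if $D(x_i,c_i)>0$ and *falling* otherwise. Each leg has its own $c_i$, which is what accommodates unknown group effects. A zigzag of a pair $(H,\tilde H)$ means one of $H(x)-\tilde H(x+c)$.

**Lemma 3.** *Let $\xi$ have a continuous distribution and be a limit in distribution of finite sums of independent multiples of standard exponential variables. Let $H,\tilde H$ be bounded and nondecreasing. If the pair $(EH(\cdot-\xi),E\tilde H(\cdot-\xi))$ has a zigzag, then $(H,\tilde H)$ has one with the same sequence of rising and falling legs.*

*Proof.* A zigzag is a finite set of strict inequalities. The expectations involved converge along the approximating sequence, because $H$ and $\tilde H$ have countably many discontinuities. It therefore suffices to treat $\xi=\theta E$, with $E$ standard exponential. The following argument uses monotonicity only in $c$, so after reflecting the $x$ axis we may take $\theta>0$. The original and smoothed families then satisfy

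$$\theta e^{x/\theta}D(x,c)=\int_{-\infty}^xe^{t/\theta}D^0(t,c)\,dt.$$

Suppose leg $i$ rises. Put $c=\max(c_i,c_{i+1})$, or $c=c_L$ if $i=L$. Then $D(x_{i-1},c)<0<D(x_i,c)$, so $D^0(t_i,c)>0$ for some $t_i\in(x_{i-1},x_i)$. Hence $D^0(t_i,\cdot)$ is positive at $c_i$ and, if $i<L$, at $c_{i+1}$. For a falling leg, use the minimum and reverse the inequalities.

The integral also supplies $t_0<x_0$ at which $D^0(t_0,c_1)$ has the sign of $D(x_0,c_1)$. The points $t_0<\dots<t_L$ form the required zigzag. ∎

Lemma 3 applies to centered normal variables by the central limit theorem. It applies to $\varepsilon$ because the product formula for $\pi s/\sinh\pi s$ gives

$$\varepsilon\overset{d}{=}\sum_{k\ge1}(E_k-E_k')/k,$$

with independent standard exponentials.

For a finite set $S$ of positive integers, let $\varepsilon_S$ be this sum without the terms $E_k/k$, $k\in S$. It has a positive density and also satisfies the conditions of Lemma 3. For a smooth function $f$, write $f_S=\prod_{k\in S}(1+k^{-1}\partial_x)f$. Each factor undoes one exponential convolution, so

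$$M_S(x)=EH(x-\varepsilon_S),\qquad M_S'>0.\tag{2.1}$$

These operators turn multiple zeros into strict turning points.

**Lemma 4.** *Let $D$ be real analytic on $\mathbb R^2$, with $\partial_cD_S<0$ for every finite $S$. Let $h$ be analytic on $[a,a']$ with $D(x,h(x))=0$. Suppose $h'$ is nonzero at $a$ and $a'$ and has $z$ zeros between them. Then some $D_S$ has a zigzag with $z+1$ legs, whose last leg rises exactly when $h'(a')>0$.*

*Proof.* For large $k$, the implicit function theorem gives a real analytic solution $h_k$ of $D_{\{k\}}(x,h_k(x))=0$, with $h_k\to h$ uniformly on a complex neighborhood of $[a,a']$.

Let $x^*$ be a zero of $h'$ of order $\nu$. Then $D(\cdot,h(x^*))$ has a zero of exact order $\nu+1$ at $x^*$, so $D_{\{k\}}(\cdot,h(x^*))$ has one of exact order $\nu$. Hence $h_k'$ vanishes at $x^*$ to order exactly $\nu-1$. By Hurwitz's theorem, $h_k'$ has $\nu$ zeros in a small disc about $x^*$. The remaining zero is simple, and it is real because nonreal zeros occur in conjugate pairs.

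Thus, for large $k$, the function $h_k'$ has $z$ zeros in $[a,a']$ and the same endpoint signs as $h'$. Every multiplicity above one has dropped by one. Repeating with successively larger $k$, we reach a set $S$ and a solution $\bar h$ of $D_S(x,\bar h(x))=0$ whose derivative has $z$ simple zeros and no others.

Take the $x_i$ to be these zeros together with $a$ and $a'$, and put $c_i=\{\bar h(x_{i-1})+\bar h(x_i)\}/2$. Since $D_S(x,c)$ has the sign of $\bar h(x)-c$, this is the required zigzag. ∎

**Theorem 1.** *Suppose the shift function $h$ of $G,\tilde G$ is nonconstant. If $h'$ has at least $z$ zeros, then $(H,\tilde H)$ has a zigzag with $z+1$ legs. If $h'$ has exactly $z$ zeros, the last leg can be taken rising when the final sign of $h'$ is positive, and falling otherwise.*

*Proof.* Apply Lemma 4 to $D(x,c)=M(x)-\tilde M(x+c)$, using (2.1). Then apply Lemma 3 with $\xi=\varepsilon_S$, and discard any surplus legs. ∎

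**Corollary 1.** *Let $h$ be nonconstant.*

*(a) If $G$ has index $r$ and $\tilde G$ is arbitrary, then $(H,\tilde H)$ has no zigzag with more than $r+1$ legs, so $h'$ has at most $r$ zeros.*

*(b) Suppose that in (a) there are exactly $r$ zeros. If $p<1$, then $\tilde p>p$ and the final sign of $h'$ is negative. If $p=1$, the final sign is positive.*

*(c) If $G$ and $\tilde G$ belong to one family $\mathcal D(K,A)$ of dimension $r$, there is no zigzag with more than $r$ legs, so $h'$ has at most $r-1$ zeros.*

*Proof.* Rising and falling legs satisfy, respectively,

$$H(x_{i-1})<\tilde H(x_{i-1}+c_i)\le\tilde H(x_i+c_i)<H(x_i),$$

$$\tilde H(x_{i-1}+c_i)<H(x_{i-1})\le H(x_i)<\tilde H(x_i+c_i).$$

A rising leg therefore contains a jump of $H$ and uses a value of $\tilde H$ in $(q,p)$. Different rising legs use different jumps and different values. A falling leg uses a value of $H$ in $(\tilde q,\tilde p)$. Different falling legs use different values, because a rising leg lies between them.

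If $G$ has $K$ real and $e$ infinite atoms, then $H$ has $K$ jumps and $K-1+e$ values in $(0,1)$. This proves (a).

A zigzag with $r+1$ legs uses every jump and every such value. If $p<1$, some falling leg uses the value $p$. Then $p<\tilde p$, and no rising leg can follow. If $p=1$, the last rising leg ends with $H=1$, and no falling leg can follow. This proves (b).

In (c), each of $H,\tilde H$ has at most $K-1$ values besides its two extreme ones. Of $p$ and $\tilde p$, only a strictly smaller one can be used, and that requires $-\infty\in A$. Of $q$ and $\tilde q$, only a strictly larger one can be used, and that requires $+\infty\in A$. The total is at most $2K-2+|A|$. ∎

## 3. Model identifiability

### 3.1. Free group effects

Let $G$ have index $r$, and hold the within-group differences of the nodes fixed. As local parameters take the $m$ group levels and a vector $\theta\in\mathbb R^r$, consisting of the free masses and the positions of all real atoms but one.

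**Lemma 5.** *Let $\dot M$ be the derivative of $M$ in a direction $\dot\theta\ne0$. Then $u=-\dot M/M'$ is nonconstant and $u'$ has at most $r-1$ zeros. In an ordered design the Jacobian of $\Psi$ has rank $m+\min(n,r)$. If $r>n$, the Jacobian of $(\Psi,\gamma_l)$ has rank $m+n+1$.*

*Proof.* The functions $1$, $\Lambda(x+b_k)$ and $\Lambda'(x+b_k)$, where the $b_k$ are the real atoms, are linearly independent. Hence $\dot M$ is a multiple of $M'$ only for a translation, which the parametrization excludes.

Suppose $u'$ has at least $z$ zeros. By Lemma 4, applied to $D(x,c)=\dot M(x)-cM'(x)$, some $D_S$ has a zigzag with $z+1$ legs. If $M^s$ corresponds to $\theta+s\dot\theta$, then

$$D_S(x,c)=\lim_{s\downarrow0}s^{-1}\{M^s_S(x)-M_S(x+sc)\}.$$

So $(M_S^s,M_S)$ has such a zigzag for small $s>0$. Lemma 3 and Corollary 1(c) give $z+1\le r$.

A direction $(\dot c,\dot\theta)$ is in the kernel of the Jacobian of $\Psi$ exactly when $u$ is level with values $\dot c_l$. If $n\ge r$, Lemma 2 forces $\dot\theta=0$ and then $\dot c=0$. If $n<r$, enlarge the design until its count is $r$. The original Jacobian then consists of rows of an invertible matrix.

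For the last assertion, enlarge the design until its count is $r-1$. For a nonzero vector in the kernel, $u'$ has exactly $r-1$ zeros, so $\dot\gamma_l\ne0$ by Lemma 2. Adjoining $\gamma_l$ thus makes the enlarged Jacobian invertible. ∎

We use two standard facts.

- **Finite support** [Richter (1957)]. The integrals of finitely many bounded measurable functions under a probability measure are reproduced by a finitely supported probability measure. We apply this to the real part of $G$, with $\eta$ fixed.
- **Stability.** If a smooth map has a surjective derivative at a point, then any map sufficiently close to it in $C^1$ attains the same value at a nearby point.

**Theorem 2.** *Let the design be ordered.*

*(a) The family $\mathcal D(K,A)$ is identified if and only if $n\ge2K-2+|A|$.*

*(b) The family*

$$G=(1-p)\delta_{-\infty}+p\sum_{k=1}^Kw_kN(\mu_k,\sigma^2),\qquad 0<p\le1,\quad\sigma\ge0,$$

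*is identified if and only if $n\ge2K$.*

*(c) A representation is unique among all distributions if and only if its $G$ is finitely supported with index less than $n$.*

*Proof.* By Lemmas 1 and 2, two different representations have a nonconstant shift function whose derivative has at least $n$ zeros. Sufficiency in (a) and (c) now follows from Corollary 1.

For (b), suppose $\sigma\le\tilde\sigma$. As in the moment analysis of normal mixtures [Lindsay (1989)], remove a common normal factor:

$$G=G_0*N(0,\sigma^2),\qquad\tilde G=\tilde G_0*N(0,\sigma^2).$$

Here $G_0$ has index at most $2K-1$. Theorem 1 and Lemma 3 give a zigzag of $(H_0,\tilde H_0)$ with $n+1$ legs. Corollary 1(a) then gives $n<2K$.

For necessity in (a) and (b), let $r$ be the number of parameters of $G$ apart from location. The map $\Psi$ is continuous from an open set of distinct representations in $\mathbb R^{m+r}$ to $\mathbb R^{m+n}$. By invariance of domain it is not injective when $r>n$.

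For necessity in (c), a unique representation must be finitely supported, by Richter's theorem. Suppose its index is at least $n$. Then $\Psi$ has a surjective derivative by Lemma 5. Mix in a new real atom of small mass. By stability, a small adjustment of the other parameters restores $\Psi$, giving a representation with one more atom. ∎

For $K=1$, part (b) concerns the zero-inflated random-intercept model of Fulton et al. with the logit link. Two exchangeable questions and one binary covariate with a nonzero effect identify it globally.

### 3.2. A linear covariate

A linear covariate reduces the $m$ group levels to one slope. Counting equations and unknowns now gives the right condition for even cluster sizes, but not in general for odd ones.

**Theorem 3.** *Let every group answer $J\ge2$ questions, with $\eta_{lj}=\gamma x_l$, $\gamma\ne0$ and $m\ge2$. Let $G$ range over a family $\mathcal D(K,A)$ of dimension $r$. Then $(\gamma,G)$ is identified for every choice of $x_1<\dots<x_m$ if and only if*

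$$mJ\ge r+2\quad(J\text{ even}),\qquad\qquad m(J-1)\ge r\quad(J\text{ odd}).$$

*Proof.* Reversing the covariate if necessary, take $\gamma>0$. A second parameter value with the same probabilities has a level shift function, with $c_l=(\tilde\gamma-\gamma)x_l$. If $h$ is constant, the two parameter values coincide. Theorem 2(a) therefore gives sufficiency for odd $J$.

Let $J$ be even and $h$ nonconstant. If $\tilde\gamma=\gamma$, then $h'$ has at least $mJ-1$ zeros. Otherwise every gap between nodes contains a point where $h'$ has the sign of $\tilde\gamma-\gamma$. Between two consecutive such points the number of zeros is even and at least $J-1$, hence at least $J$. Including the two end nodes gives at least

$$(m-2)J+2(J-1)=mJ-2$$

zeros. Corollary 1(c) proves sufficiency. Necessity follows from invariance of domain, since there are $r+2$ parameters and $mJ$ free probabilities.

It remains to construct a failure when $J$ is odd and $n=m(J-1)<r$. Fix $G$ of index $r$ in the family, with parameter $\theta_0$. For $\theta$ near $\theta_0$, the shift function $h_\theta$ of $G,G_\theta$ is defined on $[0,3]$. For $g$ in the simplex

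$$\Delta=\Big\{g\in[0,1]^{m-1}:\sum_lg_l=1\Big\},$$

put $x_1=0$ and $x_{l+1}=x_l+g_l$.

List each $x_l$ exactly $J-1$ times and the point $2$ exactly $r-1-n$ times. Let $\Theta(g,\theta)\in\mathbb R^r$ consist of the successive divided differences of $h_\theta'$ on this list, followed by $h_\theta'(3)$. This map is smooth even when listed points coincide, and $\Theta(g,\theta_0)=0$.

The derivative of $h_\theta$ at $\theta_0$ is $-\dot M/M'$. By Lemma 5, $\partial_\theta\Theta(g,\theta_0)$ is therefore invertible for every $g$. Since $\Delta$ is compact, for small $\tau>0$ the equation $\Theta=(0,\dots,0,\tau)$ has a continuous solution $\theta(g)$.

The function $h'=h'_{\theta(g)}$ is not identically zero and has the $r-1$ listed zeros. By Corollary 1(c) it has no others. Its zeros in $[0,1]$ thus have even multiplicity, and it does not change sign there. Consequently the averages

$$a_l(g)=\int_0^1h'(x_l+tg_l)\,dt$$

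are continuous, have a common sign when nonzero, and vanish exactly when $g_l=0$.

The map $g\mapsto a(g)/\sum_la_l(g)$ sends each face of $\Delta$ into itself. Such a map is onto, by a standard consequence of Brouwer's theorem. At a preimage of the barycenter, all $g_l$ are positive and all $a_l$ equal some $a\ne0$. Hence

$$x_l+h(x_l)=h(0)+(1+a)x_l,$$

where $1+a>0$ because $x+h(x)$ is increasing. By Lemma 1, slope $1$ with $G$ and slope $1+a$ with a translate of $G_{\theta(g)}$ give the same probabilities. ∎

For structural zeros plus $K\ge2$ classes, two questions require $K+1$ covariate values. A third question lowers this only to $K$, whereas a fourth lowers it to $\lceil(2K+1)/4\rceil$. Without zero inflation, two questions require $K$ values, compared with the $K^2+2K-1$ obtained from the condition of Follmann and Lambert for binary responses.

## 4. Bounds without a random effects assumption

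### 4.1. The two principal representations

Now let $G$ be unrestricted. Outside the case of Theorem 2(c), the response probabilities have several representations. We assume that each $\gamma_l$ is bounded over them.

This is automatic for an alternating design. For a separated design it holds whenever

$$\Pr\nolimits_l(\text{at least one yes})>\Pr\nolimits_{l+1}(\text{all yes})\qquad(l<m).\tag{4.1}$$

Indeed, as $\gamma_l\to\infty$, the larger of $\Pr_l(\text{all no}\mid b)$ and $\Pr_{l+1}(\text{all yes}\mid b)$ tends to one uniformly in $b$. Integrating would contradict (4.1).

**Theorem 4.** *Let the design be ordered with $n\ge1$. Suppose the response probabilities have more than one representation, and that each $\gamma_l$ is bounded over the representations. Then exactly two representations have index $n$. One of them, $(\eta^-,G^-)$, has $p^-<1$. The other, $(\eta^+,G^+)$, has $p^+=1$.*

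*(a) Over the representations with $q=0$, the set of values of $p$ is $[p^-,1]$ if $n$ is odd and $(p^-,1]$ if $n$ is even.*

*(b) For each $l<m$ we have $\gamma_l^-\ne\gamma_l^+$. Every other representation has $\gamma_l$ strictly between these two numbers, and every value strictly between them is attained with $q=0$.*

*(c) Suppose $N$ independent subjects are sampled, with group proportions tending to positive limits. In each of the two families $\mathcal D(K,A)$ of dimension $n$, the likelihood equations have a root that is $\sqrt N$-consistent and asymptotically normal for the corresponding representation.*

*Proof.* Normalize $\eta_{11}=0$. The nodes are bounded, the distributions on $[-\infty,\infty]$ form a weakly compact set, and the response probabilities are continuous in $(\eta,G)$. A limit of representations has $G(\mathbb R)>0$, since some pattern containing both answers has positive probability. So the representations form a compact set $\mathcal F$. By Theorem 2(c), none has index below $n$.

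Enlarge the design once, and let $T$ be the new coordinate of $\Psi$. It attains its maximum and minimum on $\mathcal F$, and by Richter's theorem it does so at finitely supported distributions. At index greater than $n$, Lemma 5 allows $T$ to move in either direction with the original $\Psi$ fixed. Both extremizers therefore have index $n$.

They are different. Otherwise $T$ would be constant on $\mathcal F$, and Theorem 2(c) for the enlarged design would make $\mathcal F$ a single point.

There are exactly two families of dimension $n$:

| | Family of $G^-$ | Family of $G^+$ |
|---|---|---|
| $n=2K-1$ | $\mathcal D(K,\{-\infty\})$ | $\mathcal D(K,\{+\infty\})$ |
| $n=2K$ | $\mathcal D(K,\{-\infty,+\infty\})$ | $\mathcal D(K+1,\varnothing)$ |

Each contains at most one representation by Theorem 2(a). This proves the first assertion.

Compare $G^-$ or $G^+$ with any different representation $(\tilde\eta,\tilde G)$. By Lemma 2 and Corollary 1(a), $h'$ has exactly $n$ zeros. Corollary 1(b) gives $\tilde p>p^-$ in the comparison with $G^-$, and shows that the final signs for $G^-$ and $G^+$ are opposite. Since $\tilde\gamma_l-\gamma_l^\pm=c_{l+1}-c_l$, Lemma 2 shows that $\gamma_l^-\ne\gamma_l^+$ and that all other representations lie strictly between them.

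To attain $p_0\in(p^-,1]$, modify each distribution near $G^-$ in its family. Move mass $p_0-p$ from $-\infty$ to $-R$, and move any mass at $+\infty$ to $R$. As $R\to\infty$, the modified $\Psi$ converges locally in $C^1$ to the original, whose Jacobian is invertible. Stability gives a representation with $p=p_0$ and $q=0$. The value $p^-$ is attained only by $G^-$, which has $q=0$ exactly when $n$ is odd. This proves (a).

Let $I$ be the open interval between $\gamma_l^-$ and $\gamma_l^+$. The attained values in $I$ form a relatively closed set, by compactness. This set is nonempty, because the proof of Theorem 2(c) adds an atom to $G^-$ and so produces a third representation.

The set is also open. Each value in it is attained by a finitely supported distribution, necessarily of index greater than $n$, and there $(\Psi,\gamma_l)$ has a surjective derivative. So all of $I$ is attained. Moving any mass at $+\infty$ to a large real point, and applying stability to $(\Psi,\gamma_l)$, gives $q=0$. This proves (b).

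For (c), each family contains the true response probabilities at an interior parameter value. The cell probabilities are positive and smooth, and they determine the within-group differences smoothly. Lemma 5 then shows that their full Jacobian is injective. The Fisher information is nonsingular, and standard multinomial likelihood theory applies. ∎

When $n=2K-1$, the zero-inflated model with $K$ classes thus fits the population exactly under the conditions of the theorem, whatever the true $G$. What it estimates is $1-p^-$, the largest proportion of structural zeros compatible with the response probabilities. This number is positive even when there are no structural zeros.

### 4.2. Width of the bounds on a covariate effect

The bounds on $p$ in Theorem 4 always extend to one. Covariate effects are determined far more tightly. Exponential shrinkage is known for bounds on certain average effects in panel models [Chernozhukov et al. (2013); Davezies et al. (2021)]. For a subject-level coefficient we obtain the exact exponent.

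**Theorem 5.** *Let two groups answer $J$ questions each, with $\eta_{1j}=0$ and $\eta_{2j}=\gamma>0$. Fix $\gamma$ and $G$, and let $W_J$ be the diameter of the set of effects $\tilde\gamma$ over all representations. Then*

$$\limsup_{J\to\infty}W_J^{1/J}\le\kappa:=\tanh^2(\gamma/8).$$

*If the real part of $G$ has a density bounded away from zero on bounded intervals, then $W_J^{1/J}\to\kappa$.*

*Proof.* On the strip $|\operatorname{Im}x|<\pi$ put

$$B(x)=\tanh(x/4)\tanh\{(\gamma-x)/4\}.$$

Its only zeros are simple ones at $0$ and $\gamma$, and $|B|\to1$ at the boundary of the strip and at infinity. On the line $x=\gamma/2+iy$,

$$B=\frac{\cosh(\gamma/4)-\cos(y/2)}{\cosh(\gamma/4)+\cos(y/2)}$$

is positive, with unique minimum $\kappa$ at $y=0$. Fix $\rho\in(0,1)$. Constants $C$ below do not depend on $J$.

*Upper bound.* For each $J$, take any representation with $\tilde\eta_{1j}=0$ and $\delta=\tilde\gamma-\gamma\ne0$. The functions $\tilde M$ are analytic in the strip and uniformly bounded on narrower strips. They share $J$ Taylor coefficients with $M$ at $0$, so Montel's theorem gives $\tilde M\to M$ locally uniformly. Monotonicity and $\tilde M(\gamma+\delta)=M(\gamma)$ give $\delta\to0$. Hence

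$$g_J(x)=\{\tilde M(x+\delta)-\tilde M(x)\}/\delta\to M'(x)$$

locally uniformly.

Choose a rectangle in the strip that surrounds $[0,\gamma]$ and has $|B|\ge\rho$ on its boundary. Cut it along the vertical segment $V$ through $\gamma/2$. By Lemma 1, $\{M(x)-\tilde M(x)\}B(x)^{-J}$ is analytic on the left part, and $\{M(x)-\tilde M(x+\delta)\}B(x)^{-J}$ is analytic on the right part. Adding the two contour integrals gives

$$\Big|\delta\int_Vg_JB^{-J}\,dy\Big|\le C\rho^{-J}.$$

The positive measure $B^{-J}dy$ concentrates at $y=0$ and has mass $\kappa^{-J}e^{o(J)}$. Since $M'(\gamma/2)>0$, we get $|\delta|\le(\kappa/\rho)^Je^{o(J)}$. Let $\rho\uparrow1$.

*Lower bound.* For small $\delta>0$, consider the space of functions $f=f_1+f_2$, where $f_1$ and $f_2$ are real polynomials of degree at most $J$ in $\Lambda(b)$ and $\Lambda(b+\gamma+\delta)$, respectively. The decomposition is unique up to constants, so

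$$\ell(f)=\int\{f_2(b-\delta)-f_2(b)\}\,dG(b)$$

is well defined. We seek $w$ on $[-R,R]$, smaller in modulus than the density of $G$, with $\int fw\,db=\ell(f)$ for all such $f$. Then $G+w\,db$ is a probability distribution that reproduces the response probabilities with effect $\gamma+\delta$.

As a function of $v=e^b$, $f$ is rational, with poles of order at most $J$ at $-1$ and $-e^{-\gamma-\delta}$. Let $\|f\|$ be its maximum modulus on $[e^{-R},e^R]$. The maximum principle gives $|f|\le e^{JU}\|f\|$, where $U$ is the sum of the Green functions of the complement of this interval with these two poles.

The Möbius map $(v-e^{-R})/(1-e^{-R}v)$ carries the interval onto $[0,\infty]$ and tends to the identity. Also, $v=-e^{-x}$ maps the strip onto the complement of $[0,\infty]$. So as $R\to\infty$ and $\delta\to0$, we have $U\to-\log|B(x)|$ uniformly on the sphere away from the poles. For a fixed large $R$ and all small $\delta$, it follows that

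- $|f|\le\rho^{-J}\|f\|$ on a fixed sector about the positive axis;
- $|f|\le(\rho\kappa)^{-J}\|f\|$ on a fixed annulus about the circle $|v|=e^{-\gamma/2}$.

This circle separates the poles. After adjusting constants, $f_1$ and $f_2$ are therefore the two parts of the Laurent series of $f$ on the annulus. Cauchy's formula bounds $f_2$ on and outside the circle, and $f_1$ inside it, by $C(\rho\kappa)^{-J}\|f\|$. The same bound then holds for $f_2=f-f_1$ throughout the sector. Cauchy's estimate in the variable $b$ gives

$$\sup_{b\in\mathbb R}|f_2'(b)|\le C(\rho\kappa)^{-J}\|f\|,\qquad\sup_{b\in\mathbb R}|f'(b)|\le C\rho^{-J}\|f\|.$$

The second inequality implies $\|f\|\le C\rho^{-J}\int_{-R}^R|f|\,db$. Hence

$$|\ell(f)|\le C\delta(\rho^2\kappa)^{-J}\int_{-R}^R|f|\,db.$$

By the Hahn–Banach theorem, $\ell$ is represented by some $w$ with $|w|\le C\delta(\rho^2\kappa)^{-J}$. A small constant multiple of $(\rho^2\kappa)^J$ is therefore an admissible $\delta$. Let $\rho\uparrow1$. ∎

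## 5. Examples

### 5.1. Two groups and two questions

Take two exchangeable questions in each of two groups, so that $n=2$, and assume the conditions of Theorem 4. Write

$$y_l=\Pr\nolimits_l(Y_1=1),\qquad s_l=\Pr\nolimits_l(Y_1=1,Y_2=0),\qquad v_l=y_l(1-y_l)-s_l.$$

The conditional probabilities $\pi_l=\Lambda(\eta_l+b)$ have variances $v_l$ and satisfy

$$\pi_2-\pi_1=2\sinh(\gamma/2)\sqrt{\pi_1(1-\pi_1)\pi_2(1-\pi_2)},\qquad\pi_2(1-\pi_1)=e^\gamma\pi_1(1-\pi_2).$$

Average the first identity over $G^-$, which has one real atom. Average the second over $G^+$, under which $\pi_1$ and $\pi_2$ are perfectly correlated. The sharp bounds are

$$2\sinh(\gamma^-/2)=\frac{y_2-y_1}{\sqrt{s_1s_2}},\qquad e^{\gamma^+}=\frac{y_2(1-y_1)-\sqrt{v_1v_2}}{y_1(1-y_2)-\sqrt{v_1v_2}}.$$

Suppose 40% of subjects are structural zeros, the rest are divided equally among baseline odds $1/8$, $1/2$ and $2$, and $e^\gamma=2$. Then $(y_1,y_2)=(2/9,\,0.3)$ and $(s_1,s_2)=(44/405,\,0.114)$, and (4.1) holds. The marginal odds ratio is 1.5. With no assumption on $G$, the subject-specific odds ratio lies between about 1.985 and 2.009. The proportion of structural zeros can be anywhere from 0 to about 49.3%.

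### 5.2. The dating violence design

In the maximum-likelihood fit of Fulton et al. (2015, Table 6), the five perpetration questions have effects at least 0.249 apart, and the gender effect is 0.132. With the other covariates fixed, the fitted prevalences of boys and girls therefore alternate.

Under a logistic model with this ordering, $n=8$. By Theorem 2, gender and five questions identify structural zeros together with four latent classes, or four normal components with a common variance. The five questions alone allow two. This calculation concerns the design only, and we have not reanalyzed the data.

## 6. Discussion

Under the conditions of Theorem 4, the responses bound the proportion of structural zeros from above but cannot show that it is positive. Evidence for zero inflation then comes from the assumed form of the random effects distribution. The subject-specific covariate effect can be nearly free of that assumption, as Theorem 5 and Section 5.1 show. Fitting the two principal representations provides a sensitivity analysis over all intercept distributions at once.

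The results use the logit link through Lemma 1, and we do not claim them for the probit link used in the original data analysis. They require the same $G$, and hence the same $p$, in every group. A design that is not ordered can be reduced to an ordered one by discarding questions or groups. The sufficient conditions and bounds for the reduced design remain valid, but need not be sharp for the full one. Finally, Theorem 4(c) holds at a fixed population, and estimating many latent classes precisely may require very large samples.

## References

Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* **81** 535–580.

Davezies, L., D'Haultfœuille, X. and Laage, L. (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.

Diop, A., Diop, A. and Dupuy, J.-F. (2011). Maximum likelihood estimation in the logistic regression model with a cure fraction. *Electron. J. Stat.* **5** 460–483.

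Doksum, K. (1974). Empirical probability plots and statistical inference for nonlinear models in the two-sample case. *Ann. Statist.* **2** 267–277.

Follmann, D. A. and Lambert, D. (1991). Identifiability of finite mixtures of logistic regression models. *J. Statist. Plann. Inference* **27** 375–381.

Fulton, K. A., Liu, D., Haynie, D. L. and Albert, P. S. (2015). Mixed model and estimating equation approaches for zero inflation in clustered binary response data with application to a dating violence study. *Ann. Appl. Stat.* **9** 275–299.

Grün, B. and Leisch, F. (2008). Identifiability of finite mixtures of multinomial logit models with varying and fixed effects. *J. Classification* **25** 225–247.

Honoré, B. E. and Kesina, M. (2017). Estimation of some nonlinear panel data models with both time-varying and time-invariant explanatory variables. *J. Bus. Econom. Statist.* **35** 543–558.

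Honoré, B. E. and Tamer, E. (2006). Bounds on parameters in panel dynamic discrete choice models. *Econometrica* **74** 611–629.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford Univ. Press.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

Klaassen, C. A. J. (1985). Strong unimodality. *Adv. in Appl. Probab.* **17** 905–907.

Lewis, T. and Thompson, J. W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. *J. Appl. Probab.* **18** 76–90.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *Ann. Statist.* **17** 722–740.

Lindsay, B., Clogg, C. C. and Grego, J. (1991). Semiparametric estimation in the Rasch model and related exponential response models, including a simple latent class model for item analysis. *J. Amer. Statist. Assoc.* **86** 96–107.

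Link, W. A. (2003). Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. *Biometrics* **59** 1123–1130.

Mao, C. X. (2008). On the nonidentifiability of population sizes. *Biometrics* **64** 977–979.

Richter, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Bl. Dtsch. Ges. Versicherungsmath.* **3** 147–162.

Schoenberg, I. J. (1951). On Pólya frequency functions. I. *J. Analyse Math.* **1** 331–374.

Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* **34** 1265–1269.

Tomo, Y., Eguchi, S. and Yoneoka, D. (2026). Revisiting zero-inflated logistic regression: Sign flip under misspecification, existence of the maximum likelihood estimate, and identifiability with shared covariates. arXiv:2604.20322.
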